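# CAUSAL CONSTRAINT NETWORKS: SHORT PROOFS BY EXTREMAL CHOICE

Claude

*Autonomous unpublished manuscript*

## Abstract

Dechter and Pearl showed that a constraint specification is a causal theory along an ordering exactly when it is backtrack-free along that ordering. This note proves their theorem at full strength in three sentences, by considering a longest partial solution. A second extremal choice verifies both of their ordering procedures, the first for constraints on distinct sets of variables. Their theorems on legal dags are proved with "legal" meaning that no output is shared and that every input of a constraint points to each of its outputs. An example shows that the printed wording needs such an amendment. The theorems are theirs and the underlying ideas are standard; the contribution is the economy of the proofs.

## 1. Introduction

Someone evaluating an acyclic circuit never has to revise a value. One explanation is local: the next gate always has an output compatible with the values already computed. Another is global: the gates downstream, taken together, exclude nothing that the gates upstream allow. The main theorem of [Dechter and Pearl, 1991a], Theorem 1, states that these two properties coincide for every system of constraints. Their Theorems 2–4 concern finding an ordering along which the properties hold.

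The purpose of this note is to derive these results from the definitions with as little apparatus as possible. For the main theorem (Section 2), it is enough to choose a **longest partial solution** extending a given one. For the ordering procedures (Section 3), it is enough to choose the constraint whose **first output comes last**. No calculation with joins, exchange argument, or lemma on changing the ordering is needed, and no outside result is invoked. The theorems keep their original numbers.

Both arguments have close predecessors. Backtrack-free search was studied in [Freuder, 1982], and extending a partial solution one variable at a time is the standard way to reason about it; see [Zhang and Yap, 2006; Davarnia and Hooker, 2018]. Section 2 puts that induction in extremal form. Repeatedly removing a constraint whose outputs occur nowhere else is known as propagating degrees of freedom [Sutherland, 1963; Borning, 1981], and Dechter and Pearl relate their version to [Dalkey, 1991]. The work closest to Section 3 is [Vander Zanden, 1996], which finds acyclic plans for constraints with several outputs. The idea that an acyclic plan always leaves a removable constraint comes from this literature.

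One limitation should be stated plainly. The conference paper defers its proofs to [Dechter and Pearl, 1991b], and I have not been able to compare the arguments below with that report or with Vander Zanden's proofs. The arguments are complete, but I cannot certify that they are strictly simpler than every earlier one. The proof of Theorem 1, in particular, may well be folklore.

## 2. Definitions and the Main Theorem: Causal Theories and Backtrack-Free Search

**Definition 1 (Specifications):** A **constraint specification** $CS$ has $n$ variables with nonempty domains, and finitely many constraints. Each constraint $C$ is a relation on a nonempty set $S_C$ of variables, its **component**. A **solution** assigns values to all variables and satisfies all constraints. The set of solutions is $rel(CS)$.

Fix an ordering $d=(X_1,\ldots,X_n)$. For $1\le i\le n$, let $R_i$ be the set of assignments to $X_1,\ldots,X_i$ that satisfy every $C$ with $S_C\subseteq\{X_1,\ldots,X_i\}$. Thus $R_i$ is the join of those constraints, with unmentioned variables left free, and $R_n=rel(CS)$. The members of $R_i$ are the **partial solutions** of length $i$.

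**Definition 2 (Causal theories):** Write $\Pi$ for projection. $CS$ is **causal** relative to $d$ if

$$\Pi_{X_1,\ldots,X_i}(rel(CS))=R_i\qquad(1\le i\le n).\tag{1}$$

**Definition 3 (Backtrack-free):** $CS$ is **backtrack-free** along $d$ if, for $1\le i<n$, every member of $R_i$ extends to a member of $R_{i+1}$.

**Theorem 1:** For every $CS$ and $d$, being causal relative to $d$ is equivalent to being backtrack-free along $d$.

**Proof:** Prefixes of solutions are partial solutions, so (1) says precisely that every partial solution extends to a solution. If this holds, extend a member of $R_i$, $i<n$, to a solution and cut it after $X_{i+1}$ to obtain an extension in $R_{i+1}$. Conversely, if $CS$ is backtrack-free, a longest partial solution extending a given one cannot have length less than $n$, so it is a solution. □

The proof allows constraints of any arity and infinite domains. It is unchanged if $i=0$ is admitted in both definitions.

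**Example 1:** The Boolean constraint $Z=X\vee Y$ has both properties along $(X,Y,Z)$. It has neither along $(Z,X,Y)$, where the partial solution $Z=0,\ X=1$ cannot be extended.

## 3. Ordering Constraints by Elimination

The two procedures of Dechter and Pearl differ only in which variables may serve as outputs. To treat them together, suppose that each constraint comes with a collection of nonempty subsets of its component, called **permitted** sets.

**Definition 4 (Dags):** In a directed acyclic graph (dag) $D$ on the variables, the **family** of $X$ consists of $X$, its **son**, together with the parents of $X$. An ordering **respects** $D$ if every edge points forward. The pair $\langle D,CS\rangle$ is a **causal theory** if $CS$ is causal relative to every ordering that respects $D$.

**Definition 5 (Designations):** A **designation** chooses a permitted set $O_C$ for each constraint $C$, with the chosen sets pairwise disjoint. The variables of $O_C$ are the **outputs** of $C$, and those of $I_C=S_C-O_C$ are its **inputs**. The **graph** of the designation has an edge from each input of $C$ to each output of $C$, for every $C$. The designation is **acyclic** if this graph is a dag.

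Since outputs are not shared, the graph of an acyclic designation satisfies

$$\text{the family of } X\in O_C \text{ is } I_C\cup\{X\}.\tag{2}$$

**Task:** Find an acyclic designation whenever there is one.

**Procedure eliminate** ($CS$)

1. While constraints remain, choose a remaining $C$ and a permitted set $O_C$ whose variables occur in no other remaining constraint, and remove $C$. If there is no such choice, fail.
2. Return the sets $O_C$ and their graph.

**Lemma:** A successful run returns an acyclic designation. If an acyclic designation exists, every run succeeds.

**Proof:** In a successful run, the outputs of a constraint occur in no constraint removed later. Hence the chosen sets are disjoint, and an input of $C$ can be an output only of a constraint removed after $C$. List first the variables never chosen as outputs, then the chosen sets in reverse order of removal. Every edge points forward.

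Now fix any acyclic designation and an ordering respecting its graph. In any nonempty set of constraints, take the constraint $C$ whose first output comes last. If an output $X$ of $C$ occurred in another member $C'$ of the set, it would be an input of $C'$, by disjointness. All outputs of $C'$ would then come after $X$, contradicting the choice of $C$. So step 1 has a choice available, whichever constraints remain. □

The first application depends only on the components.

**Definition 6 (Ordered specifications):** The pair $(D,CS)$ is an **ordered constraint specification** (OCS) if each component is a family of the dag $D$.

Dechter and Pearl's **build-dag-3** is **eliminate** with the singletons as permitted sets. They identify a constraint with its component; the next statement makes this convention explicit.

**Theorem 2:** Suppose distinct constraints have distinct components. If some dag forms an OCS with $CS$, every run of **build-dag-3** returns such a dag. Otherwise every run fails.

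**Proof:** By the Lemma and (2), a successful run gives an OCS. Conversely, given an OCS $(D,CS)$, choose the son of each component as its output. A son determines its family, so these outputs are distinct. The graph of this designation lies in $D$, so the Lemma guarantees success. □

The second application also uses the content of the constraints.

**Definition 7 (Output sets):** A nonempty set $O\subseteq S_C$ is an **output set** of $C$ if

(i) every assignment to $S_C-O$ extends to a tuple of $C$, and

(ii) $C$ is the join of its **pieces** $C_X=\Pi_{(S_C-O)\cup\{X\}}(C)$, for $X\in O$.

**Definition 8 (Legal dags):** Take the output sets as the permitted sets. A dag is **legal** if it contains the graph of some designation. Given that designation, $CS'$ is obtained by replacing each constraint with its pieces.

The passage to $CS'$ follows the footnote to Dechter and Pearl's Theorem 3. If each constraint has a single output, then $CS'=CS$. Example 2 below explains how Definition 8 differs from their wording.

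**Theorem 3:** If $D$ is legal in the sense of Definition 8, then $rel(CS')=rel(CS)$ and $\langle D,CS'\rangle$ is a causal theory.

**Proof:** The equality follows from (ii). In any ordering respecting $D$, the last variable of a piece $C_X$ is $X$. Since outputs are not shared, at most one piece ends at each variable. By (i), that piece can be satisfied whatever the earlier values are; if there is none, any value will do. Thus $CS'$ is backtrack-free, and Theorem 1 applies. □

Dechter and Pearl's **legal-dag-4** is **eliminate** with the output sets as permitted sets.

**Theorem 4:** If a legal dag in the sense of Definition 8 exists, every run of **legal-dag-4** returns one, and the returned dag forms an OCS with the resulting $CS'$. Otherwise every run fails.

**Proof:** A legal dag exists exactly when an acyclic designation does. Apply the Lemma and (2). □

Theorems 3 and 4 also hold if legality is taken to require that the component of each piece $C_X$ be exactly the family of $X$. Their hypotheses use only the weaker condition, and the procedure delivers the stronger one.

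**Example 2:** The printed hypothesis of Theorem 3 asks for an OCS in which, for each component $S$, the sons of the families contained in $S$ form an output set. Read literally, this is insufficient even when outputs are not shared. Take Boolean variables in the order $R,A,E,X,B,Y$, and let their respective families be

$$\{R\},\quad\{R,A\},\quad\{R,E\},\quad\{A,X\},\quad\{E,X,B\},\quad\{A,X,B,Y\}.$$

Impose $B\ne X$ on the component $\{E,X,B\}$, and $X=Y=B$ on the component $\{A,X,B,Y\}$. The corresponding sets of sons are $\{B\}$ and $\{X,Y\}$, which are disjoint output sets. Yet $R=0$ is a partial solution and there is no solution, before or after splitting into pieces. The trouble is that the input $B$ comes after the output $X$. Definition 8 excludes this by requiring the edges that **legal-dag-4** itself draws.

## 4. Conclusions

The equivalence of causal and backtrack-free specifications rests on one fact: if every incomplete partial solution can be lengthened, then a longest extension is complete. Both ordering procedures rest on another: under an acyclic designation, the remaining constraint whose first output comes last can always be removed. With legality understood as in Definition 8, Theorem 1 then shows that the dag found by **legal-dag-4** supports a causal theory.
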